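# Halpern-type iterative methods for relatively nonexpansive mappings and maximal monotone operators without uniform smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu and Cheng (*Fixed Point Theory Appl.* 2014:237) approximated a point that is both a fixed point of a relatively nonexpansive mapping and a zero of a maximal monotone operator, in a uniformly convex and uniformly smooth Banach space. We prove that their iteration converges strongly in a uniformly convex space that is merely smooth, under weaker conditions on the weights and for anchors whose duality images converge in norm. One of three conditions is needed: every quotient of the dual space is uniformly convex in every direction; the operator is paramonotone; or the weight of the mapping is negligible compared with the resolvent parameter.

We also prove converses for a smooth, strictly convex and reflexive space $E$ and any fixed parameters admitted by Wu and Cheng, allowing the iteration to start at any index. Their conclusion holds in $E$ for all paramonotone operators exactly when $E$ is uniformly convex with a Fréchet differentiable norm. For bounded resolvent parameters, we determine exactly when it holds for all maximal monotone operators in $E\oplus_2\mathbb R$ and in the $\ell^2$-powers $E^\nu$, $\nu\ge3$.

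**MSC:** 47H05; 47H09; 47J25; 46B20

**Keywords:** Halpern-type iterative method; relatively nonexpansive mapping; maximal monotone operator; paramonotone operator; uniform convexity in every direction

## 1 Introduction

Let $E$ be a smooth, strictly convex and reflexive real Banach space with normalized duality mapping $J$. Following [1, 2], put
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2 .$$
Let $C\subset E$ be nonempty, closed and convex. A mapping $T:C\to E$ with fixed point set $\operatorname{Fix}(T)\neq\emptyset$ is *relatively nonexpansive* [3] if

- $\phi(p,Tx)\le\phi(p,x)$ for all $p\in\operatorname{Fix}(T)$ and $x\in C$;
- $x_k\rightharpoonup p$ and $x_k-Tx_k\to0$ imply $p\in\operatorname{Fix}(T)$.

Let $A:E\to2^{E^*}$ be maximal monotone with $D(A)\subset C$ and resolvents $J_r=(J+rA)^{-1}J$. Suppose that $\Omega=\operatorname{Fix}(T)\cap A^{-1}0$ is nonempty. Building on Nilsrakoo and Saejung [4] and Chuang *et al.* [5], Wu and Cheng [6] studied the scheme
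$$\begin{cases}x_n=J_{r_n}q_n,\\ q_{n+1}=J^{-1}\big(\alpha_nJu_n+(1-\alpha_n)(\beta_nJx_n+(1-\beta_n)JTx_n)\big),\end{cases}\tag{1.1}$$
with $\alpha_n,\beta_n\in(0,1)$, under the conditions

- (c1) $\alpha_n\to0$ and $\sum\alpha_n=\infty$;
- (c2) $\liminf\beta_n(1-\beta_n)>0$;
- (c3) $u_n\to u$;
- (c4) $r_n\ge b>0$.

Their Theorem 3.1 says that $x_n$ tends to the generalized projection $\Pi_\Omega u$ when $E$ is uniformly convex and uniformly smooth.

Less smoothness is known to suffice when $T$ is absent and the anchor is constant. Kohsaka and Takahashi [7] treated smooth, uniformly convex spaces with $r_n\to\infty$. Aoyama *et al.* [8, Theorem 5.2] replaced $r_n\to\infty$ by (c4) when the norm is uniformly Gâteaux differentiable. Their paper is the closest earlier work. It contains an abstract theorem for strongly relatively nonexpansive sequences in smooth, uniformly convex spaces, but its application to a relatively nonexpansive mapping [8, Theorem 5.5] assumes uniform smoothness. The Bregman versions of Suantai *et al.* [9] and of Pischke and Kohlenbach [10] use a function that is uniformly Fréchet differentiable on bounded sets. For $\frac12\|\cdot\|^2$ this is again uniform smoothness.

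Motivated by these results, we ask what geometry (1.1) requires. Theorem 3.1 below removes all uniformity from the smoothness assumption if $A$ is paramonotone, for example a subdifferential. It does the same for arbitrary $A$ if $(1-\beta_n)/r_{n+1}\to0$. For the remaining cases it uses a property (D), which is strictly weaker than uniform Gâteaux differentiability.

Theorem 4.1 supplies converses. Fix parameters satisfying (c1), (c2) and (c4), and allow any starting index. In each row below, the conclusion of [6] holds for all admissible data if and only if $E$ has the stated properties.

| Space | Operators $A$ | $\{r_n\}$ | Properties of $E$ |
|---|---|---|---|
| $E$ | paramonotone | arbitrary | uniformly convex, Fréchet smooth |
| $E$ | all | $r_n\to\infty$ | uniformly convex, Fréchet smooth |
| $E\oplus_2\mathbb R$ | all | bounded | uniformly convex, Fréchet smooth, (D) |
| $E^\nu$, $\nu\ge3$ | all | bounded | uniformly convex, Fréchet smooth, uniformly Gâteaux smooth |

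We do not decide whether (D) is necessary for convergence in $E$ itself, without the added dimension.

The convergence proof uses several known ideas. The selection of indices is a variant of Maingé's method [11]. Averaging of monotonicity inequalities is familiar from Brézis and Lions [12], and the passage to weak limits in the graph of $A$ follows Brézis *et al.* [13]. Paramonotonicity was used for Bregman proximal methods by Censor *et al.* [14]. The additional step here is to show first that a weak limit is fixed by $T$, and then to use it as a second reference point along a long block of iterates. We therefore never need $Jq_n-Jx_n$ to tend to zero in norm.

Section 2 collects the tools and introduces (D). The convergence theorem is proved in Section 3 and the converses in Section 4. Section 5 separates the geometric conditions by examples.

## 2 Preliminaries

All spaces below are real, smooth, strictly convex and reflexive. Direct sums and powers carry the $\ell^2$-norm. We use the following standard facts (see [15, 16]).

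- (p1) $J$ is bijective, and $J^{-1}$ is the Gâteaux derivative of $\frac12\|\cdot\|^2$ on $E^*$. Both maps are monotone, homogeneous and norm-to-weak continuous.
- (p2) $E$ is uniformly convex if and only if $E^*$ is uniformly smooth. In that case $J^{-1}$ is uniformly continuous on bounded sets.
- (p3) The norm is Fréchet differentiable if and only if $J$ is norm-to-norm continuous.
- (p4) The norm is uniformly Gâteaux differentiable if and only if $Jy_k-Jx_k\rightharpoonup0$ for all bounded sequences with $x_k-y_k\to0$.
- (p5) Uniform convexity and these two kinds of differentiability pass to closed subspaces and finite direct sums. On a sum, $J$ acts coordinatewise. The duality mapping of a closed subspace $Y$ is $x\mapsto(Jx)|_Y$.

Put $V(z,\xi)=\phi(z,J^{-1}\xi)=\|z\|^2-2\langle z,\xi\rangle+\|\xi\|^2$. This function is convex in $\xi$, and
$$V(z,\eta)-V(z,\xi)\le2\langle J^{-1}\eta-z,\eta-\xi\rangle .\tag{2.1}$$
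Direct expansion gives
$$\phi(z,v)=\phi(z,x)+\phi(x,v)+2\langle x-z,Jv-Jx\rangle .\tag{2.2}$$
If $\{x_k\}$ is bounded and $x_k-y_k\to0$, then
$$\langle x_k,Jy_k-Jx_k\rangle=\langle x_k-y_k,Jy_k\rangle+\|y_k\|^2-\|x_k\|^2\to0.\tag{2.3}$$

For a nonempty closed convex set $K$, let $\Pi_Kx$ be the unique minimizer of $\phi(\cdot,x)$ on $K$. It satisfies $\phi(w,\Pi_Kx)\le\phi(w,x)$ for $w\in K$ [1, 2]. The set $\operatorname{Fix}(T)$ is closed and convex [3], and hence so is $\Omega$.

The resolvents of a maximal monotone operator are single-valued and defined on all of $E$ [17]. We write $G(A)$ for the graph of $A$. A monotone operator $A$ is *paramonotone* if
$$(x,x^*),(y,y^*)\in G(A),\quad\langle x-y,x^*-y^*\rangle=0\quad\Longrightarrow\quad y^*\in Ax .$$
Subdifferentials of proper lower semicontinuous convex functions are maximal monotone and paramonotone.

**Lemma 2.1** [2] *Let $E$ be uniformly convex and let $\{x_k\}$, $\{y_k\}$ be bounded. If $\phi(x_k,y_k)\to0$, then $x_k-y_k\to0$.*

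**Lemma 2.2** *Let $\alpha_n\in(0,1)$ satisfy (c1). Let $D_n,G_n\ge0$, let $\{D_n\}$ and $\{c_n\}$ be bounded, and suppose that*
$$D_{n+1}+G_n\le(1-\alpha_n)D_n+\alpha_nc_n .$$
*If $L=\limsup D_n>0$, then there are indices $n_k\to\infty$ such that*
$$\liminf_k c_{n_k}\ge L/2,\qquad G_{n_k}=O(\alpha_{n_k}),\qquad G_{n_k-j}\to0\ \text{ for each fixed }j\ge0 .$$

*Proof* We claim that for every $\varepsilon\in(0,L)$ and every $m$, some $n\ge m$ satisfies
$$D_{n+1}>L-\varepsilon\quad\text{and}\quad D_{n+1}\ge D_n-\alpha_nL/2 .$$
Otherwise, take an arbitrarily large $n$ with $D_{n+1}>L-\varepsilon$. Backward induction gives $D_m\ge\frac L2\sum_{i=m}^n\alpha_i$, contrary to (c1).

Thus there are $n_k\to\infty$ with $D_{n_k+1}\to L$ and
$$0\le G_{n_k}\le\alpha_{n_k}(c_{n_k}-D_{n_k}+L/2).\tag{2.4}$$
For fixed $j$, the recursion gives
$$D_{n_k+1}+\sum_{i=0}^jG_{n_k-i}\le D_{n_k-j}+o(1)\le L+o(1).$$
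Hence $G_{n_k-j}\to0$ and $D_{n_k}\to L$. The other two assertions follow from (2.4). $\square$

**Definition 2.3** A smooth, uniformly convex space has *property* (D) if
$$x_k\rightharpoonup p,\qquad x_k-y_k\to0,\qquad Jy_k-Jx_k\rightharpoonup d,\qquad\langle p,d\rangle=0$$
together imply $d=0$.

**Lemma 2.4** *Let $E$ be smooth and uniformly convex.*

1. *If the norm is uniformly Gâteaux differentiable, then $E$ has* (D). *If $E$ has* (D), *then so does $E\oplus\mathbb R$.*
2. *If $E^2$ has* (D), *then the norm of $E$ is uniformly Gâteaux differentiable.*
3. *$E$ fails* (D) *if and only if there are a closed subspace $Y$ and $d,f_k\in Y^*$ with*
$$d\ne0,\qquad\|f_k\|=1,\qquad\|f_k\pm d\|\to1.\tag{2.5}$$

By (3), property (D) says that every quotient of $E^*$ is uniformly convex in every direction in the sense of [18].

*Proof* Part (1) follows from (p4) and (p5).

For (2), let $x_k\rightharpoonup p$, $x_k-y_k\to0$ and $Jy_k-Jx_k\rightharpoonup d$. In $E^2$ we have $(x_k,y_k)\rightharpoonup(p,p)$ and $J(y_k,x_k)-J(x_k,y_k)\rightharpoonup(d,-d)$. These limits pair to zero, so $d=0$. Weak sequential compactness and (p4) give (2).

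For (3), suppose first that (2.5) holds. Let $x_k,y_k\in Y$ satisfy $(Jx_k)|_Y=f_k$ and $(Jy_k)|_Y=f_k+d$. Since $1\pm\langle x_k,d\rangle\le\|f_k\pm d\|$, we have $\langle x_k,d\rangle\to0$. Consequently $\phi(x_k,y_k)\to0$ and $x_k-y_k\to0$. Along a subsequence, $x_k\rightharpoonup p\in Y$ and $Jy_k-Jx_k\rightharpoonup\tilde d$. Then $\tilde d|_Y=d\ne0$ and $\langle p,\tilde d\rangle=0$, so (D) fails.

Conversely, let $x_k,y_k,p$ and $\tilde d\ne0$ violate (D). The sequences
$$z_k=x_k-p,\qquad w_k=Jy_k-Jx_k-\tilde d$$
are weakly null, and $\langle z_k,w_k\rangle\to0$ by (2.3). By (p1), no subsequence of $\{z_k\}$ tends to zero in norm.

The Bessaga–Pełczyński selection principle [19] says that a weakly null sequence bounded away from zero has a basic subsequence. Its coefficient functionals are uniformly bounded. Passing to subsequences, we may therefore assume that $\{z_k\}$ is such a basic sequence, that $\|x_k\|\to\rho>0$, and that
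$$|\langle z_j,w_k\rangle|\le2^{-\max\{j,k\}}\qquad(j\ne k).$$
Then $\sum_j|\langle z_j,w_k\rangle|\to0$. Hence $\|w_k|_Z\|\to0$, where $Z$ is the closed span of the $z_j$.

Choose $v$ with $\langle v,\tilde d\rangle\ne0$ and put $Y=Z+\operatorname{span}\{p,v\}$. Since $Z$ has finite codimension in $Y$ and $w_k\rightharpoonup0$, also $\|w_k|_Y\|\to0$. It follows that
$$\|(Jx_k+\theta\tilde d)|_Y\|\to\rho\qquad(0\le\theta\le1).$$
Indeed, the upper estimate holds for $\theta=0,1$ and extends by convexity. The lower estimate follows by evaluation at $x_k\in Y$. To obtain (2.5), normalize $(Jx_k+\tilde d/2)|_Y$ and take $d=\tilde d|_Y/(2\rho)$. $\square$

## 3 Strong convergence theorems

**Theorem 3.1** *Let $C$ be a nonempty closed convex subset of a smooth, uniformly convex Banach space $E$. Let $T:C\to E$ be relatively nonexpansive and let $A$ be maximal monotone, with $D(A)\subset C$ and $\Omega=\operatorname{Fix}(T)\cap A^{-1}0\ne\emptyset$. Generate $\{x_n\}$ by (1.1) from any $q_1\in E$, where $\alpha_n,\beta_n\in(0,1)$ and*

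- (d1) *$\sum\alpha_n=\infty$ and $\alpha_n/(1-\beta_n)\to0$;*
- (d2) *$\liminf\beta_n>0$;*
- (d3) *$\|Ju_n-Ju\|\to0$ for some $u\in E$;*
- (d4) *$r_n\ge b>0$.*

*Assume that at least one of the following holds:*

- (i) *$E$ has property* (D);
- (ii) *$A$ is paramonotone;*
- (iii) *$(1-\beta_n)/r_{n+1}\to0$.*

*Then $\{x_n\}$ converges strongly to $\Pi_\Omega u$.*

*Proof* Put
$$\bar x=\Pi_\Omega u,\qquad d_n=Jq_{n+1}-Jx_{n+1},\qquad a_n=d_n/r_{n+1}\in Ax_{n+1},$$
$$H_n=(1-\alpha_n)\big[\beta_n\phi(x_{n+1},x_n)+(1-\beta_n)\phi(x_{n+1},Tx_n)\big].$$
Apply (2.2) with $x=x_{n+1}$ and $v=u_n,x_n,Tx_n$, and average with the weights in (1.1). For every $z\in\operatorname{Fix}(T)$ we obtain
$$\begin{aligned}\phi(z,x_{n+1})&+H_n+2\langle x_{n+1}-z,d_n\rangle\\&\le(1-\alpha_n)\phi(z,x_n)+\alpha_n\big[\phi(z,u_n)-\phi(x_{n+1},u_n)\big].\end{aligned}\tag{3.1}$$
Monotonicity gives $\langle x_{n+1}-\bar x,d_n\rangle\ge0$. Thus (3.1) with $z=\bar x$ is the recursion of Lemma 2.2, with
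$$D_n=\phi(\bar x,x_n),\qquad G_n=H_n+2\langle x_{n+1}-\bar x,d_n\rangle,$$
$$c_n=\|\bar x\|^2-\|x_{n+1}\|^2+2\langle x_{n+1}-\bar x,Ju_n\rangle .$$
It also gives $D_{n+1}\le\max\{D_n,\sup_j\phi(\bar x,u_j)\}$. Hence $x_n$, $Tx_n$, $q_n$, $d_n$, $a_n$ and $c_n$ are bounded. Below, $M$ denotes constants independent of the indices.

By Lemma 2.1 it suffices to prove $D_n\to0$. Suppose that $L=\limsup D_n>0$, and take $\{n_k\}$ from Lemma 2.2.

Convexity of $V$ gives $\phi(x_{n+1},q_{n+1})\le H_n+M\alpha_n$. By (d2) and Lemma 2.1, along any indices $n\to\infty$ for which $G_n\to0$, we have
$$x_{n+1}-x_n\to0,\qquad q_{n+1}-x_{n+1}\to0,\qquad\langle x_{n+1}-\bar x,a_n\rangle\to0.\tag{3.2}$$
Moreover, $G_{n_k}=O(\alpha_{n_k})$ and (d1) give $\phi(x_{n_k+1},Tx_{n_k})\to0$. Therefore $x_{n_k}-Tx_{n_k}\to0$. After passing to a subsequence,
$$x_{n_k}\rightharpoonup p\in\operatorname{Fix}(T).$$

For each fixed $j$, (3.2) applies along $n_k-j$. We can thus choose $N_k\to\infty$ so slowly that the blocks $I_k=\{n_k-N_k+1,\dots,n_k\}$ satisfy
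$$\min I_k\to\infty,\qquad\sum_{n\in I_k}\big(\alpha_n+G_n+\|x_{n+1}-x_n\|\big)\to0.\tag{3.3}$$
We show that $0\in Ap$, distinguishing two cases.

Case 1. Suppose that (i) or (ii) holds. Since $p\in\operatorname{Fix}(T)$, we may put $z=p$ in (3.1). Summation over $I_k$ gives
$$\sum_{n\in I_k}\langle x_{n+1}-p,d_n\rangle\le M .$$
Choose $m_k\in I_k$ for which the summand is at most $M/N_k$, and put $v_k=x_{m_k+1}$. By (3.3), $v_k\rightharpoonup p$, and (3.2) holds along $m_k$. Passing to a subsequence, assume that
$$d_{m_k}\rightharpoonup d,\qquad1/r_{m_k+1}\to\theta\in[0,1/b].$$
Then $a_{m_k}\rightharpoonup a:=\theta d$ and $\limsup\langle v_k-p,a_{m_k}\rangle\le0$.

For $(h,h^*)\in G(A)$,
$$0\le\langle v_k-h,a_{m_k}-h^*\rangle=\langle v_k-p,a_{m_k}\rangle+\langle p-h,a-h^*\rangle+o(1).$$
Hence $\langle p-h,a-h^*\rangle\ge0$, and maximality gives $a\in Ap$. Taking $(h,h^*)=(p,a)$ in the same inequality now shows that
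$$\langle v_k-p,a_{m_k}\rangle\to0.\tag{3.4}$$

Under (ii), equations (3.2) and (3.4) give $\langle p-\bar x,a\rangle=0$. Since $0\in A\bar x$, paramonotonicity yields $0\in Ap$.

Under (i), equations (2.3) and (3.2) give $\langle v_k,d_{m_k}\rangle\to0$. Thus $\theta\langle p,d\rangle=0$ by (3.4). If $\theta>0$, property (D), applied to $v_k$ and $q_{m_k+1}$, gives $d=0$. In either event $a=0$, so $0\in Ap$.

Case 2. Suppose that (iii) holds, and put $R_k=\sum_{n\in I_k}r_{n+1}\ge bN_k$. We have
$$d_n=(Jq_{n+1}-Jx_n)+(Jx_n-Jx_{n+1}),\qquad\|Jq_{n+1}-Jx_n\|\le M(\alpha_n+1-\beta_n).$$
The second difference telescopes, so (iii) and (3.3) imply
$$\frac1{R_k}\Big\|\sum_{n\in I_k}d_n\Big\|\le\frac M{R_k}\Big(1+\sum_{n\in I_k}(\alpha_n+1-\beta_n)\Big)\to0 .$$
For $(h,h^*)\in G(A)$, monotonicity gives
$$\frac1{R_k}\sum_{n\in I_k}r_{n+1}\langle x_{n+1}-h,a_n-h^*\rangle\ge0 .$$
By (3.3), replacing each $x_{n+1}$ by $x_{n_k}$ changes the left side by $o(1)$. In the limit we get $\langle p-h,-h^*\rangle\ge0$. Hence $0\in Ap$.

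In both cases $p\in\Omega$. Since $x_{n_k+1}\rightharpoonup p$, condition (d3) and weak lower semicontinuity give
$$L/2\le\limsup_kc_{n_k}\le\phi(\bar x,u)-\phi(p,u)\le0,$$
a contradiction. $\square$

**Remark 1** Conditions (c1) and (c2) imply (d1) and (d2). Condition (d3) holds for a constant anchor, and it follows from (c3) when the norm is Fréchet differentiable. By Lemma 2.4(1), alternative (i) therefore contains [6, Theorem 3.1].

**Remark 2** If $A$ is the subdifferential of the indicator function of $C$, then $J_r=\Pi_C$. Alternative (ii) thus replaces uniform smoothness by smoothness in [4, Theorem 3.4].

**Remark 3** The choice
$$\alpha_n=\frac1{n+1},\qquad\beta_n=1-\frac1{\sqrt{n+1}},\qquad r_n=1,\qquad u_n=u$$
satisfies (d1)–(d4) and (iii). It gives convergence for all admissible $T$ and $A$ in every smooth, uniformly convex space.

We next consider equilibrium problems. Let $f:C\times C\to\mathbb R$ satisfy, for all $x,y,z\in C$,
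$$f(x,x)=0,\qquad f(x,y)+f(y,x)\le0,\qquad\limsup_{t\downarrow0}f(tz+(1-t)x,y)\le f(x,y),$$
and let each $f(x,\cdot)$ be convex and lower semicontinuous. Put $EP(f)=\{x\in C:f(x,y)\ge0\text{ for all }y\in C\}$. By [20, Theorem 3.5], there is a maximal monotone operator $A_f$ with $D(A_f)\subset C$ and $A_f^{-1}0=EP(f)$. Its resolvent sends $q$ to the unique $x\in C$ satisfying
$$f(x,y)+\tfrac1r\langle y-x,Jx-Jq\rangle\ge0\qquad(y\in C).\tag{3.5}$$
Theorem 3.1 applied to $A_f$ gives the following.

**Corollary 3.2** *Let $E$, $C$ and $T$ be as in Theorem 3.1, let $f$ be as above, and suppose that $\operatorname{Fix}(T)\cap EP(f)\ne\emptyset$. In (1.1), obtain $x_n$ from (3.5) with $q=q_n$ and $r=r_n$. If* (d1)–(d4) *and either* (i) *or* (iii) *hold, then $x_n\to\Pi_{\operatorname{Fix}(T)\cap EP(f)}u$.*

## 4 Converse theorems

Fix sequences $\{\alpha_n\},\{\beta_n\}\subset(0,1)$ and $\{r_n\}$ satisfying (c1), (c2) and (c4). We call the scheme *convergent in $X$* for a class of maximal monotone operators if (1.1) gives $x_n\to\Pi_\Omega u$ for

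- every nonempty closed convex $C\subset X$ and every relatively nonexpansive $T:C\to X$;
- every $A$ in the class with $D(A)\subset C$ and $\Omega\ne\emptyset$;
- every sequence $u_n\to u$, every starting index $n_0$ and every $q_{n_0}\in X$.

**Theorem 4.1** *Let $E$ be smooth, strictly convex and reflexive.*

1. *The scheme is convergent in $E$ for all paramonotone maximal monotone operators if and only if $E$ is uniformly convex with a Fréchet differentiable norm. If $r_n\to\infty$, the same condition characterizes convergence for all maximal monotone operators.*
2. *Let $\{r_n\}$ be bounded. The scheme is convergent in $E\oplus\mathbb R$ for all maximal monotone operators if and only if $E$ is uniformly convex, has a Fréchet differentiable norm and has property* (D).
3. *Let $\{r_n\}$ be bounded and $\nu\ge3$. The scheme is convergent in $E^\nu$ for all maximal monotone operators if and only if $E$ is uniformly convex and its norm is both Fréchet differentiable and uniformly Gâteaux differentiable.*

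*If only constant anchors are admitted, these statements hold with Fréchet differentiability omitted.*

To construct counterexamples, we prescribe an orbit and define $T$ afterwards. The resulting mappings need not be continuous. Choose $\gamma\in(0,1)$ such that $(1-\alpha_n)\beta_n\ge\gamma$ and $(1-\alpha_n)(1-\beta_n)\ge\gamma$ for all $n$, and put
$$\mu_n=\frac1{(1-\alpha_n)(1-\beta_n)}\in[1,1/\gamma],\qquad\lambda_n=\alpha_n\mu_n\to0 .$$

**Lemma 4.2** *Let $K\subset X$ be nonempty, compact and convex, let $u\in X$, and let $A:X\to X^*$ be continuous and monotone, hence maximal monotone. Let $\{\xi_n\}_{n\ge n_0}$ be a bounded sequence of nonzero functionals. Put $x_n=J^{-1}\xi_n$ and*
$$\eta_n=\xi_n+\mu_n\big(\xi_{n+1}-(1-\alpha_n)\xi_n-\alpha_nJu+r_{n+1}Ax_{n+1}\big).\tag{4.1}$$
*Suppose that*

- (a) *$V(w,\eta_n)<V(w,\xi_n)$ for all $w\in K$ and $n\ge n_0$;*
- (b) *if $n_j\to\infty$, $x_{n_j}\rightharpoonup x$ and $x_{n_j}-J^{-1}\eta_{n_j}\to0$, then $x\in K$.*

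*Then there are a relatively nonexpansive $T:X\to X$ with $\operatorname{Fix}(T)=K$ and an orbit $\{x'_n\}_{n\ge n_0}$ of (1.1), with $u_n=u$, such that $x'_n-x_n\to0$.*

*Proof* Replace $\xi_n$ by $c_n\xi_n$ with $c_n>0$. Put $x'_n=c_nx_n$, and let $\eta'_n$ be the resulting value of (4.1). It depends continuously on $(c_n,c_{n+1})$.

Since $K$ is compact, (a) at index $n$ persists for $(c_n,c_{n+1})$ near $(1,1)$. By (p1) and weak lower semicontinuity of the norm, so does
$$\|x'_n-J^{-1}\eta'_n\|\ge\tfrac12\|x_n-J^{-1}\eta_n\|>0.\tag{4.2}$$
Choose $c_n\to1$ within these restrictions so that the numbers $\|x'_n\|$ are distinct. Define
$$Tx'_n=J^{-1}\eta'_n,\qquad Tx=\Pi_Kx\ \text{ at all other points}.$$
The strict inequality (a) implies $x'_n\notin K$ and $Tx'_n\ne x'_n$. Hence $\operatorname{Fix}(T)=K$, and $\phi(w,Tx)\le\phi(w,x)$ for $w\in K$ and $x\in X$.

Let $v_j\rightharpoonup v$ and $v_j-Tv_j\to0$. If infinitely many $v_j$ lie outside $\{x'_n\}$, their distances to $K$ tend to zero, so $v\in K$. Otherwise $v_j=x'_{n_j}$ eventually. Then (4.2) forces $n_j\to\infty$, and (4.2) and (b) give $v\in K$. Thus $T$ is relatively nonexpansive.

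Finally, put $q_n=J^{-1}(Jx'_n+r_nAx'_n)$. Rearranging (4.1) gives (1.1). $\square$

**Proposition 4.3** *If $X$ is not uniformly convex, then the scheme is not convergent in $X$, even with $A=0$ and a constant anchor.*

*Proof* Since $X^*$ is not uniformly smooth, there are $\varepsilon>0$, $\tau_k\downarrow0$ and unit functionals $f_k,h_k$ with
$$\|f_k+\tau_kh_k\|+\|f_k-\tau_kh_k\|\ge2+2\varepsilon\tau_k .$$
By convexity,
$$\liminf_k\big(\|f_k+\tau h_k\|+\|f_k-\tau h_k\|\big)\ge2+2\varepsilon\tau\qquad(\tau>0).\tag{4.3}$$
Assume that $f_k\rightharpoonup f$, and choose a unit vector $v$ with $\langle v,f\rangle=0$. Replace $f_k$, for large $k$, by the normalization of $f_k-\langle v,f_k\rangle Jv$. This preserves (4.3) and makes $\langle v,f_k\rangle=0$.

Put $z=8v$, $K=\{z\}$ and $u=-v$. Then (4.1) reads
$$\eta_n=\mu_n\big(\xi_{n+1}-(1-\alpha_n)\beta_n\xi_n\big)+\lambda_nJv.\tag{4.4}$$
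Fix an integer $N\ge24/\gamma$, and choose $n_0$ so that $\lambda_n\le\gamma^N/12$ for $n\ge n_0$.

We construct $\{\xi_n\}$ in stages, starting from $\xi_{n_0}=f_1$. A stage begins at an index $m$ with
$$\xi_m=s_mg,\qquad1\le s_m\le2,\qquad\|g\|=1,\qquad\langle v,g\rangle=0 .$$
Define
$$s_{n+1}=\begin{cases}(1-\alpha_n)\beta_ns_n,&m\le n<m+N,\\(1-\alpha_n)s_n+2\alpha_n,&m+N\le n<m',\end{cases}$$
where $m'$ is the first index greater than $m+N$ with $s_{m'}\ge1$. It exists by (c1), and $\gamma^N\le s_n\le2$ throughout the stage.

For an index $k$ to be chosen later, take $g'=\pm f_k$ with $\langle J^{-1}g,g'\rangle\ge0$. Provisionally set
$$\xi_{m+j}=s_{m+j}\big((1-\tfrac jN)g+\tfrac jNg'\big)\quad(0\le j\le N),\qquad\xi_n=s_ng'\quad(m+N\le n\le m').$$
For $0\le\theta\le1$ we have $\|(1-\theta)g+\theta g'\|\ge\max\{1-\theta,2\theta-1\}\ge1/3$. In the first $N$ steps, $\eta_n=\mu_ns_{n+1}(g'-g)/N+\lambda_nJv$. Hence
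$$\|\eta_n\|\le s_n/6,\qquad\|\xi_n\|\ge s_n/3,\qquad V(z,\eta_n)-V(z,\xi_n)\le-s_n^2/12 .$$
In the remaining steps, $\eta_n=\xi_n+\lambda_n(2g'+Jv)$, so
$$V(z,\eta_n)-V(z,\xi_n)\le6s_n\lambda_n+9\lambda_n^2-16\lambda_n\le-\lambda_n .$$

For $m+N\le n<m'$ we now replace $\xi_n$ by one of
$$\xi_n^\pm=s_n(g'\pm\tau h_k).$$
This moves each $\xi_n$ by at most $2\tau$ and each $\eta_n$ by at most $4\tau/\gamma$, and it affects no other stage. The finitely many margins above do not depend on $k$. We may therefore fix $\tau\in(0,1)$, independently of $k$ and the signs, so that (a) holds throughout the stage and $\|\xi_n\|-\|\eta_n\|\ge s_n/12$ in its first $N$ steps.

Next use (4.3) to choose $k$ with $\|g'+\tau h_k\|+\|g'-\tau h_k\|\ge2+\varepsilon\tau$. The gradient inequality and $t^2/2\ge t-1/2$ give
$$\begin{aligned}\tau\langle J^{-1}(g'+\tau h_k)-J^{-1}(g'-\tau h_k),h_k\rangle&\ge\tfrac12\|g'+\tau h_k\|^2+\tfrac12\|g'-\tau h_k\|^2-1\\&\ge\varepsilon\tau .\end{aligned}$$

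Choose the signs backwards from $n=m'-1$. Once $\xi_{n+1}$ is fixed, let $\eta_n^\pm$ correspond to $\xi_n^\pm$. By (4.4), $\eta_n^+-\eta_n^-$ is a negative multiple of $h_k$. Monotonicity of $J^{-1}$ therefore yields
$$\big\langle(J^{-1}\xi_n^+-J^{-1}\eta_n^+)-(J^{-1}\xi_n^--J^{-1}\eta_n^-),h_k\big\rangle\ge\varepsilon s_n .$$
One of the signs gives $\|J^{-1}\xi_n-J^{-1}\eta_n\|\ge\varepsilon s_n/2$, and we take that sign. The next stage begins at $m'$.

The resulting sequence satisfies (a). Condition (b) is vacuous because $\inf_n\|x_n-J^{-1}\eta_n\|>0$. Since $\|x_n\|\le4$ and $\|z\|=8$, the orbit given by Lemma 4.2 does not converge to $z$. $\square$

**Proposition 4.4** *If the scheme is convergent in $X$ for all subdifferentials, then the norm of $X$ is Fréchet differentiable.*

*Proof* Let $v_k\to u\ne0$. Take $C=\ker Ju$, let $T$ be the identity of $C$, and let $A$ be the subdifferential of the indicator function of $C$. Then $\Omega=C$ and $\Pi_\Omega u=0$.

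Write $[\xi]$ for the class of $\xi$ in $X^*/\mathbb RJu$. The scheme gives
$$[Jx_{n+1}]=\alpha_n[Ju_n]+(1-\alpha_n)[Jx_n].$$
Set $u_n=v_k$ on successive blocks $m_k\le n<m_{k+1}$. By (c1), we can choose them so long that $\|[Jx_{m_{k+1}}]-[Jv_k]\|\le1/k$.

Since $u_n\to u$, the hypothesis gives $x_n\to0$. Thus $\|Jv_k-c_kJu\|\to0$ for some scalars $c_k$. By (p1), $Jv_k\rightharpoonup Ju$, so $c_k\to1$ and $Jv_k\to Ju$. Continuity of $J$ at $0$ is automatic, and (p3) applies. $\square$

**Proposition 4.5** *Suppose that $b\le r_n\le B$. Let $Y$ be a smooth, uniformly convex space whose dual contains $d,f_k$ as in (2.5). If $X$ contains $Y\oplus\mathbb R$ isometrically, then the scheme is not convergent in $X$ for all maximal monotone operators, even with $u_n=0$.*

*Proof* We work first in $Z=Y\oplus\mathbb R$. Put $y_k=J^{-1}f_k$. As in Lemma 2.4, $\langle y_k,d\rangle\to0$. Passing to a subsequence and changing the sign of $d$ if necessary, assume that
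$$\langle y_k,d\rangle\le0,\qquad y_k\rightharpoonup p,\qquad f_k\rightharpoonup f .$$
Then $\|p\|\le1$, $\langle p,d\rangle=0$ and $\|f\pm d\|\le1$. Strict convexity of $Y^*$ gives $\|f\|<1$. After discarding finitely many terms, there is $\kappa\in(0,1)$ with $\langle w,f_k\rangle\le\kappa$ for all $k$ and all $w$ in the segment $[0,p]$. Put
$$\omega=(1-\kappa)/4,\qquad\sigma_0=5/\|d\| .$$

*Step 1: a path between two of the rays.* For $s\in[1-2\omega,1]$ and indices $k,l$, let
$$P_0=sf_k,\qquad P_1=(s-\omega)f_k-\sigma_0d,\qquad P_2=(1+\omega)f_l-\sigma_0d,\qquad P_3=f_l .$$
We claim that for $i\in\{0,1,2\}$, $g\in[P_i,P_{i+1}]$, $w\in[0,p]$ and $R\ge9\sigma_0$,
$$0<\|g\|\le7,\qquad\langle J^{-1}g-w,\,P_{i+1}-P_i+Rd\rangle\le-\omega^2.\tag{4.5}$$

For $i=0,2$, write $g=cf_j-\sigma d$, where $j\in\{k,l\}$, $\kappa+\omega\le c\le1+\omega$ and $0\le\sigma\le\sigma_0$. Then
$$P_{i+1}-P_i+Rd=-\frac\omega c\,g+R'd,\qquad R'\ge R-2\sigma_0\ge0 .$$
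Monotonicity gives $\langle J^{-1}g-w,d\rangle\le c\langle y_j,d\rangle\le0$. Also $7\ge\|g\|\ge\langle y_j,g\rangle\ge c$, so $\langle J^{-1}g-w,g\rangle\ge c^2-c\kappa\ge c\omega$. This proves (4.5) on these two segments.

For $i=1$, write $g=F-\sigma_0d$ with $\|F\|\le2$. Then $3\le\|g\|\le7$ and
$$\sigma_0\langle J^{-1}g,d\rangle\le2\|g\|-\|g\|^2\le-3 .$$
Since $\|P_2-P_1\|\le3$, the pairing in (4.5) is at most $8\cdot3-27=-3$.

*Step 2: the first coordinate of the orbit.* Put
$$\bar R=27\sigma_0B/b,\qquad M=1+(6+\bar R\|d\|)/\gamma .$$
By (p2), we can choose an integer $N$ so large that $\bar R/(\gamma N)\le\kappa$ and
$$\|g\|\le7,\quad\|\zeta-g\|\le M/N\quad\Longrightarrow\quad\|J^{-1}\zeta-J^{-1}g\|\le\frac{\omega^2}{2M}.\tag{4.6}$$
Choose $n_0$ with $\lambda_n\le\omega^2/(224N)$ for $n\ge n_0$.

We construct $g_n\in Y^*$ in stages, starting from $g_{n_0}=f_1$. A stage begins with $g_m=sf_k$, where $s\in[1-2\omega,1]$. Its first $3N$ steps traverse $P_0P_1P_2P_3$, using $N$ equal steps on each segment. After that,
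$$g_n=s_nf_l,\qquad s_{m+3N}=1,\qquad s_{n+1}=(1-\alpha_n)^2s_n,$$
up to the first index $m'$ with $s_{m'}\le1-\omega$. This index exists by (c1), and $s_{m'}\ge1-2\omega$. The next stage begins there.

For $m+3N\le n<m'$, put
$$s'_n=\big(1-(1-\alpha_n)\lambda_n\big)s_n\in(\kappa,s_n).$$
The numbers $m'$, $s_n$ and $s'_n$ do not depend on $l$. We choose $l>k$ so large that $(m'-m)|\langle y_l,d\rangle|\le1$ and
$$\|f_l+d\|^2-1<(s_n-s'_n)(s_n+s'_n-2\kappa)\qquad(m+3N\le n<m').\tag{4.7}$$

*Step 3: the operator and the second coordinate.* Let $\delta=18\sigma_0/(bN)$. For $0<\varepsilon\le1/2$, define
$$A(y,t)=\delta\big((1+\varepsilon t)d,\ -\varepsilon\langle y,d\rangle\big).$$
This is a continuous affine operator with skew linear part, so it is monotone. Put
$$t_{n_0}=0,\qquad t_{n+1}=(1-\alpha_n)t_n+\varepsilon\delta r_{n+1}\langle J^{-1}g_{n+1},d\rangle .$$
Over one stage, the absolute values of the last term sum to at most $\varepsilon M_1$, where $M_1=\delta B(21N\|d\|+1)$. The product of the factors $1-\alpha_n$ over a stage is at most $\sqrt{1-\omega}$. Hence
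$$\sup_n|t_n|\le\frac{2\varepsilon M_1}{1-\sqrt{1-\omega}} .$$
Fix $\varepsilon$ so small that $|t_n|\le1$ for all $n$. Then $\rho_n=\delta r_{n+1}(1+\varepsilon t_{n+1})$ satisfies $9\sigma_0\le N\rho_n\le\bar R$.

Take $u=0$, $\xi_n=(g_n,t_n)$ and $K=[0,p]\times[-1/\varepsilon,1]$. Formula (4.1) gives
$$\eta_n=(\zeta_n,t_n),\qquad\zeta_n=g_n+\mu_n(g_{n+1}-g_n+\rho_nd)+\lambda_ng_n .$$

*Step 4: conditions (a) and (b).* The second coordinates of $\xi_n$ and $\eta_n$ agree. For (a) it is therefore enough to compare $V(w,\zeta_n)$ and $V(w,g_n)$ for $w\in[0,p]$.

In the first $3N$ steps of a stage, $\|\zeta_n-g_n\|\le M/N$. By (2.1), (4.5) with $R=N\rho_n$, and (4.6),
$$V(w,\zeta_n)-V(w,g_n)\le-\frac{2\omega^2}N+112\lambda_n+\frac{\omega^2}N\le-\frac{\omega^2}{2N}.$$
Taking $w=0$ also gives
$$\|x_n-J^{-1}\eta_n\|\ge\|g_n\|-\|\zeta_n\|\ge\frac{\omega^2}{28N}.\tag{4.8}$$

In the remaining steps, $\zeta_n=s'_nf_l+\mu_n\rho_nd$ with $0\le\mu_n\rho_n\le\kappa<s'_n$. Thus $\|\zeta_n\|\le s'_n\max\{1,\|f_l+d\|\}$, and (4.7) gives
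$$V(w,\zeta_n)-V(w,g_n)\le\|\zeta_n\|^2-(s'_n)^2-(s_n-s'_n)(s_n+s'_n-2\kappa)<0 .$$
This proves (a).

By (4.8), indices as in (b) eventually belong to steps of the latter kind. There $x_n=(s_ny_l,t_n)$, and $l\to\infty$ with the stage. All weak cluster points of these vectors lie in $K$, which proves (b).

Lemma 4.2 now gives $T$ and an orbit $\{x'_n\}$, with
$$\Omega=K\cap A^{-1}0=[0,p]\times\{-1/\varepsilon\}.$$
Since $|t_n|\le1$ and $1/\varepsilon\ge2$, we have $\liminf\operatorname{dist}(x'_n,\Omega)\ge1$.

*Step 5: passage to $X$.* Take $C=Z$, and define
$$\tilde Ax=\{x^*\in X^*:x^*|_Z=Ax\}\quad(x\in Z),\qquad\tilde Ax=\emptyset\quad(x\notin Z).$$
This operator is monotone and has the same zeros as $A$. Its values are invariant under addition of $Z^\perp$. Hence any pair $(x,x^*)$ monotonically related to its graph has $x\in Z$, and maximality of $A$ then gives $x^*|_Z=Ax$. So $\tilde A$ is maximal monotone.

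By (p5), $T:C\to X$ is relatively nonexpansive. The same sequence $\{x'_n\}$ is an orbit of (1.1) for $\tilde A$ when $Jq_{n_0}\in Jx'_{n_0}+r_{n_0}\tilde Ax'_{n_0}$. $\square$

*Proof of Theorem 4.1* Sufficiency follows from Theorem 3.1, Remark 1, Lemma 2.4(1) and (p5). The hypotheses of Theorem 3.1 are unaffected by a change of starting index.

For necessity, Propositions 4.3 and 4.4 give uniform convexity and Fréchet differentiability of the space in which the scheme runs, and hence of $E$. This proves (1).

If $E$ fails (D), Lemma 2.4(3) and Proposition 4.5 exclude convergence in $E\oplus\mathbb R$. This proves (2).

If the norm of $E$ is not uniformly Gâteaux differentiable, then $E^2$ fails (D) by Lemma 2.4(2). Since $E^\nu$ contains $E^2\oplus\mathbb R$ isometrically, the same argument proves (3).

Only Proposition 4.4 uses variable anchors, and (d3) is automatic for constant anchors. This gives the last assertion. $\square$

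## 5 Examples

The three spaces below are renormings of $\ell^2$. We write $|\cdot|$ for the usual norm and $e_n$ for the unit vectors. In each example, $\|\cdot\|^q-c|\cdot|^q$ is convex for some $c>0$ and $q\in\{2,4\}$, so the new norm is uniformly convex. None of the spaces is uniformly smooth.

**Example 5.1** Let $E$ be the $\ell^2$-sum of the planes with norms
$$\big(\|x\|_2^2+\|x\|_{1+1/n}^2\big)^{1/2},\qquad n\ge1 .$$
The map $J$ acts blockwise, preserves the norm of each block, and is uniformly continuous on bounded subsets of each block. By (p3) and (p4), the norm of $E$ is Fréchet differentiable and uniformly Gâteaux differentiable. It is not uniformly smooth, because the norms of the planes converge to a norm with a corner at $(1,0)$. By Theorem 4.1, the conclusion of [6, Theorem 3.1] nevertheless holds in $E$ and in all its finite powers.

**Example 5.2** Let $Se_n=e_n/n$ and
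$$\|x\|^2=|x|^2+(|x|+|Sx|)^2 .$$
This norm is Fréchet differentiable, and for $x\ne0$,
$$Jx=x+(|x|+|Sx|)\Big(\frac x{|x|}+\frac{S^2x}{|Sx|}\Big).$$
For $x_k=e_k$ and $y_k=e_k+k^{-1/2}e_1$, we have $x_k\rightharpoonup0$ and $Jy_k-Jx_k\rightharpoonup e_1$. Thus (D) fails.

Take $\alpha_n=1/(n+1)$, $\beta_n=1/2$ and $r_n=1$. In $E\oplus\mathbb R$, the scheme is convergent for all subdifferentials but not for all maximal monotone operators. In particular, the alternatives (i)–(iii) cannot be deleted from Theorem 3.1. Changing $\beta_n$ as in Remark 3 restores convergence for all maximal monotone operators.

**Example 5.3** We construct a Fréchet differentiable norm that has (D) but is not uniformly Gâteaux differentiable. In this example, subscripts denote coordinates, indexed from $0$.

Choose $\chi:\mathbb R^2\to[0,\infty)$, smooth away from the origin, such that
$$\chi(ct,cs)=|c|^3\chi(t,s),\qquad\chi(1,1)=1,$$
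and $\chi$ vanishes outside $\{|s|/2\le|t|\le2|s|\}$. Put
$$\psi_n(t,s)=\chi(t,s)\sqrt{(t-s)^2+s^2/n^2}.$$
These functions are $C^2$. The square roots are convex and have a common Lipschitz constant. Hence there is $M$, independent of $n$, with
$$0\le\psi_n\le Mt^2s^2,\qquad|\nabla\psi_n|\le M|t|s^2,\qquad\nabla^2\psi_n\ge-Ms^2I .$$
Define
$$F(x)=|x|^4+\frac1M\sum_{n\ge1}\psi_n(x_0,x_n).$$
The Hessian of each partial sum, divided by $M$, is at least $-|x|^2I$. The Hessian of $|x|^4/2$ is at least $2|x|^2I$. So $F-|\cdot|^4/2$ is convex, and $\|x\|=F(x)^{1/4}$ is an equivalent uniformly convex norm. The series of gradients converges uniformly on compact sets. Thus $F$ is $C^1$, and $Jx=F'(x)/(4\|x\|^2)$ for $x\neq0$.

Let $x^k,y^k,p,d$ satisfy the hypotheses in Definition 2.3. We may assume that $\|x^k\|\to\rho>0$, since a norm-null subsequence forces $d=0$. Then $F'(y^k)-F'(x^k)\rightharpoonup4\rho^2d$. For each $n\ge1$, the partial derivative $\partial_nF$ is uniformly continuous on bounded sets. Hence $d=d_0e_0$ and $p_0d_0=0$. If $p_0=0$, the estimate $|\partial_0F(x)|\le5|x_0||x|^2$ also gives $d_0=0$. This proves (D).

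On the other hand,
$$\partial_0F\big((1+1/k)e_0+e_k\big)-\partial_0F(e_0+e_k)\to\frac1{\sqrt2\,M},$$
so the norm is not uniformly Gâteaux differentiable. For the parameters of Section 4 with $\{r_n\}$ bounded, the scheme is therefore convergent for all maximal monotone operators in $E$ and in $E\oplus\mathbb R$, but not in $E^3$.

## References

1. Alber, YI: Metric and generalized projection operators in Banach spaces: properties and applications. In: Kartsatos, AG (ed.) *Theory and Applications of Nonlinear Operators of Accretive and Monotone Type*, pp. 15-50. Dekker, New York (1996)
2. Kamimura, S, Takahashi, W: Strong convergence of a proximal-type algorithm in a Banach space. *SIAM J. Optim.* **13**, 938-945 (2002)
3. Matsushita, S, Takahashi, W: A strong convergence theorem for relatively nonexpansive mappings in a Banach space. *J. Approx. Theory* **134**, 257-266 (2005)
4. Nilsrakoo, W, Saejung, S: Strong convergence theorems by Halpern-Mann iterations for relatively nonexpansive mappings in Banach spaces. *Appl. Math. Comput.* **217**, 6577-6586 (2011)
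5. Chuang, CS, Lin, LJ, Takahashi, W: Halpern's type iterations with perturbations in Hilbert spaces: equilibrium solutions and fixed points. *J. Glob. Optim.* **56**, 1591-1601 (2013)
6. Wu, HC, Cheng, CZ: Modified Halpern-type iterative methods for relatively nonexpansive mappings and maximal monotone operators in Banach spaces. *Fixed Point Theory Appl.* **2014**, 237 (2014)
7. Kohsaka, F, Takahashi, W: Strong convergence of an iterative sequence for maximal monotone operators in a Banach space. *Abstr. Appl. Anal.* **2004**, 239-249 (2004)
8. Aoyama, K, Kimura, Y, Kohsaka, F: Strong convergence theorems for strongly relatively nonexpansive sequences and applications. arXiv:1202.1628 (2012)
9. Suantai, S, Cho, YJ, Cholamjiak, P: Halpern's iteration for Bregman strongly nonexpansive mappings in reflexive Banach spaces. *Comput. Math. Appl.* **64**, 489-499 (2012)
10. Pischke, N, Kohlenbach, U: Effective rates for iterations involving Bregman strongly nonexpansive operators. *Set-Valued Var. Anal.* **32**, 58 pp. (2024)
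11. Maingé, PE: Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization. *Set-Valued Anal.* **16**, 899-912 (2008)
12. Brézis, H, Lions, PL: Produits infinis de résolvantes. *Isr. J. Math.* **29**, 329-345 (1978)
13. Brézis, H, Crandall, MG, Pazy, A: Perturbations of nonlinear maximal monotone sets in Banach space. *Commun. Pure Appl. Math.* **23**, 123-144 (1970)
14. Censor, Y, Iusem, AN, Zenios, SA: An interior point method with Bregman functions for the variational inequality problem with paramonotone operators. *Math. Program.* **81**, 373-400 (1998)
15. Cioranescu, I: *Geometry of Banach Spaces, Duality Mappings and Nonlinear Problems*. Kluwer Academic, Dordrecht (1990)
16. Deville, R, Godefroy, G, Zizler, V: *Smoothness and Renormings in Banach Spaces*. Longman, Harlow (1993)
17. Rockafellar, RT: On the maximality of sums of nonlinear monotone operators. *Trans. Am. Math. Soc.* **149**, 75-88 (1970)
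18. Day, MM, James, RC, Swaminathan, S: Normed linear spaces that are uniformly convex in every direction. *Can. J. Math.* **23**, 1051-1059 (1971)
19. Albiac, F, Kalton, NJ: *Topics in Banach Space Theory*. Springer, New York (2006)
20. Aoyama, K, Kimura, Y, Takahashi, W: Maximal monotone operators and maximal monotone functions for equilibrium problems. *J. Convex Anal.* **15**, 395-409 (2008)
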